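\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf On Merging Curves for a Car-like Robot with One Trailer:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explicit candidates for the fastest motions of a wheeled vehicle are a basic ingredient of motion planning. For a car-like robot with one trailer, with unit hitch length and unit bounds on linear and angular velocity, Chitsaz described the pieces of such candidates, notably the planar elasticae that he called \emph{merging curves}. We give a short proof of his characterization. Along an arc with singular steering, the Pontryagin Maximum Principle says that three plane vectors form a triangle. Chitsaz's first integral is the law of cosines for this triangle, and merging curves are the isosceles case. The argument needs neither the singular control law nor any integration along the arc. It also sharpens the result: a merging curve can approach its line asymptotically, but never reaches it in finite time.
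\end{abstract}

\section{Introduction}
A planner for a wheeled vehicle benefits from knowing the pieces of time-optimal trajectories in closed form. For a car alone, circular arcs and line segments suffice. A trailer brings in a further piece. Chitsaz \cite{Chi13} described it in his main result, Lemma 5.2 of that paper. Suppose that an arc with singular steering contains a straight segment. Then all its straight segments lie on a line $\ell$ determined by the adjoint, and either the whole arc is straight or it is a \emph{merging curve}:
\begin{equation}\label{eq:intro}
\alpha=\pm2\beta,\qquad \omega=d=\pm2\sin\beta,\qquad |\sin\beta|\le\tfrac12 .
\end{equation}
Here $\alpha$ is the angle between the robot and $\ell$, $\beta$ is the trailer angle, $\omega$ is the angular velocity, and $d$ is the signed distance to $\ell$.

The proof in \cite[(5.23)--(5.48)]{Chi13} differentiates a switching function twice to find the singular control. It then takes the heading as independent variable, combines two integrated equations into a first integral, and eliminates the adjoint constants through a tangency condition. We replace all of these steps by one identity, \eqref{eq:triangle} below, which is available after the first differentiation. Its modulus gives the first integral and the value of $d$, and its argument gives $\alpha=2\beta$. The whole proof is the passage from \eqref{eq:triangle} to Theorem~\ref{thm:main}, and it uses only Sections~\ref{sec:problem} and~\ref{sec:pmp}.

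The statement needs one comment. We show that a singular arc containing a straight segment is entirely straight, so under that hypothesis the curved alternative never occurs. A proof that stopped there would lose the content of \eqref{eq:intro}. Theorem~\ref{thm:main} therefore treats every arc with singular steering. It proves \eqref{eq:intro} for all curved arcs satisfying the condition on the adjoint that \cite{Chi13} derives from tangency, and Proposition~\ref{prop:exist} shows that such arcs exist. For completeness we also derive the other primitives listed in \cite{Chi13}.

\subsection{Related Work.}
Dubins \cite{Dub57} found the shortest paths of a forward-moving car, and Reeds and Shepp \cite{RS90} those of a car that may reverse. Sussmann and Tang \cite{ST91} treated these problems through switching functions and their derivatives, which is the framework used here. As reported in \cite{Chi13}, Chyba and Sekhavat \cite{CS99} applied it to one trailer. They found the abnormal extremals, the arcs with singular linear velocity, and the singular steering law, whose sign Chitsaz corrected. The first integral and the relations \eqref{eq:intro} are due to Chitsaz.

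The closest arguments to ours concern a different problem: minimizing the length of the front track of a bicycle, with no bound on its curvature. Ardentov, Bor, Le Donne, Montgomery, and Sachkov \cite{ABLMS} showed that the front tracks of its geodesics are lines or non-inflectional elasticae. Our triangle is the counterpart of their Hamilton equations for the front wheel, and they obtain the same quadratic relation in proving their Proposition 4.3. There they compute the curvature and identify the curves, including the Euler soliton, through the differential equation of elasticae; we need neither step. They also show that flipping the bicycle about its rear wheel exchanges lines and solitons. This is the geometry behind $\alpha=2\beta$, and we borrow it for Proposition~\ref{prop:exist}. Bor, Jackman, and Tabachnikov \cite{BJT} use the triangle in vector form in higher dimensions, and their Lemma 2.9(iii) is the bicycle analogue of our statement on straight segments. Our contribution is the direct argument for the time-optimal problem. It assumes no result from these papers.

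\section{Problem Specification}\label{sec:problem}
The configuration is $q=(x,y,\theta,\beta)\in\mathbb R^2\times S^1\times S^1$, where $(x,y)$ is the position of the robot, $\theta$ its heading, and $\beta$ its angle with the trailer. The task is to join two given configurations in least time subject to
\begin{equation}\label{eq:system}
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega,\qquad \dot\beta=\omega-v\sin\beta,
\end{equation}
with measurable controls $(v,\omega)\in[-1,1]^2$. Equations involving controls or derivatives hold almost everywhere, and equations between angles hold modulo $2\pi$. Time intervals have positive length and may be unbounded.

\section{Pontryagin Maximum Principle}\label{sec:pmp}
For an adjoint $\lambda=(\lambda_x,\lambda_y,\lambda_\theta,\lambda_\beta)$, the Hamiltonian is $v\phi_v+\omega\phi_\omega$, with switching functions
\begin{equation}\label{eq:switch}
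\phi_v=\lambda_x\cos\theta+\lambda_y\sin\theta-\lambda_\beta\sin\beta,\qquad \phi_\omega=\lambda_\theta+\lambda_\beta .
\end{equation}
By the Maximum Principle \cite{PBGM}, a time-optimal trajectory has an absolutely continuous adjoint $\lambda(t)\ne0$ such that $\lambda_x=c_1$ and $\lambda_y=c_2$ are constant and
\begin{gather}
\dot\lambda_\theta=v(c_1\sin\theta-c_2\cos\theta),\qquad \dot\lambda_\beta=v\lambda_\beta\cos\beta,\label{eq:adjoint}\\
v\phi_v=|\phi_v|,\qquad \omega\phi_\omega=|\phi_\omega|.\label{eq:max}
\end{gather}
A trajectory together with such an adjoint is an \emph{extremal}. The principle also states that the maximized Hamiltonian
\[
H=|\phi_v|+|\phi_\omega|
\]
is constant along every extremal. From \eqref{eq:system} and \eqref{eq:adjoint},
\[
\lambda_\theta=c_1y-c_2x+c_3,\qquad \lambda_\beta=c_4\exp\int_0^t v\cos\beta\,d\tau
\]
for constants $c_3,c_4$. In particular, \emph{$\lambda_\beta$ vanishes identically if $c_4=0$, and nowhere otherwise.}

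Adding the two equations \eqref{eq:adjoint} gives
\begin{equation}\label{eq:eta}
\dot\phi_\omega=-v\eta,\qquad\text{where}\quad \eta=c_2\cos\theta-c_1\sin\theta-\lambda_\beta\cos\beta .
\end{equation}
Put $c=c_1+ic_2$. The definitions of $\phi_v$ and $\eta$ are the real and imaginary parts of
\begin{equation}\label{eq:complex}
ce^{-i\theta}=\phi_v+i\eta+i\lambda_\beta e^{-i\beta}.
\end{equation}

\section{Regular Extremals}
\begin{definition}
A \emph{regular primitive} is the restriction of an extremal to an interval on which neither switching function vanishes.
\end{definition}

We verify the formulas of \cite[Section 4]{Chi13}; they are not used later. By \eqref{eq:max}, $v$ and $\omega$ are constants in $\{-1,1\}$. Fix $t_0$ in the interval, mark values at $t_0$ by the subscript $0$, and put $s=t-t_0$. Then
\[
\theta=\theta_0+\omega s,\qquad x=x_0+v\omega(\sin\theta-\sin\theta_0),\qquad y=y_0-v\omega(\cos\theta-\cos\theta_0).
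\]
If $\sin\beta_0=v\omega$, then $\beta$ is at equilibrium and $\cos\beta=0$, so $\beta$ and $\lambda_\beta$ are constant. Otherwise $\beta$ never reaches the equilibrium. The function $K(\beta)=2/(v-\omega\tan(\beta/2))$, with $K(\pi)=0$, has derivative $1/(\omega-v\sin\beta)$, so $K(\beta)=s+K(\beta_0)$. Also $\lambda_\beta(\omega-v\sin\beta)$ has zero time derivative by \eqref{eq:system} and \eqref{eq:adjoint}. Hence
\[
\beta=2v\omega\arctan\frac{s+K(\beta_0)-2v}{s+K(\beta_0)},\qquad
\lambda_\beta=\lambda_\beta(t_0)\,\frac{\omega-v\sin\beta_0}{\omega-v\sin\beta},
\]
with $\beta=\pi$ when $s+K(\beta_0)=0$.

\section{Singular Extremals}
\begin{definition}
An extremal is \emph{abnormal} if $H=0$. If $H>0$, its restriction to an interval on which $\phi_v\equiv0$ is a \emph{$\phi_v$-singular primitive}, and its restriction to an interval on which $\phi_\omega\equiv0$ is a \emph{$\phi_\omega$-singular primitive}.
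\end{definition}

\paragraph{$\phi_v$-singular primitives.}
This case and the abnormal one are quoted in \cite{Chi13} from \cite{CS99}. The main theorem does not depend on them. Along any extremal, differentiation gives
\begin{equation}\label{eq:etadot}
\dot\eta=-\omega\phi_v-v\lambda_\beta .
\end{equation}
Let $\phi_v\equiv0$ on an interval. Then $|\phi_\omega|=H$, so $\phi_\omega$ is constant and $v\eta=0$. Thus $\eta\dot\eta=-v\eta\lambda_\beta=0$, so $\eta$ is constant and $v\lambda_\beta=0$. Unless $v=0$ almost everywhere, there is a time at which $\eta=\lambda_\beta=0$. Then $c_4=0$, and $c=0$ by \eqref{eq:complex}, so $H=|c_3|>0$. This proves the following.

\begin{lemma}\label{lem:v}
An abnormal extremal has $v=0$. On a $\phi_v$-singular primitive, $\omega$ is constant and equal to $\pm1$, and either $v=0$ or $\lambda\equiv(0,0,c_3,0)$.
\end{lemma}

Conversely, for $c_3\neq0$ the vector $(0,0,c_3,0)$ is an adjoint for $\omega=\sgn c_3$ and arbitrary $v$. When $v=0$ the endpoint depends only on $\int\omega\,dt$, so a nontrivial abnormal extremal that is time-optimal has $\omega\equiv1$ or $\omega\equiv-1$.

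\paragraph{$\phi_\omega$-singular primitives.}
Here $\lambda_\beta=-\lambda_\theta$ and $|\phi_v|=H>0$. So $v=\pm1$ and $\phi_v=vH$ are constant, and $\eta\equiv0$ by \eqref{eq:eta}. Equation \eqref{eq:complex} becomes
\begin{equation}\label{eq:triangle}
\boxed{\;ce^{-i\theta}=\phi_v-i\lambda_\theta e^{-i\beta}.\;}
\end{equation}
This describes a triangle, possibly degenerate, with side lengths $|c|$, $H$, and $|\lambda_\theta|$. Taking squared moduli gives its law of cosines,
\begin{equation}\label{eq:cos}
\lambda_\theta\,(\lambda_\theta-2\phi_v\sin\beta)=|c|^2-H^2 .
\end{equation}
The right side is constant, so the quadratic formula gives \cite[Lemma 5.1]{Chi13}:

\begin{lemma}\label{lem:integral}
For any two times $t_0,t$ of a $\phi_\omega$-singular primitive,
\[
\lambda_\theta(t)=\phi_v\sin\beta(t)\pm\sqrt{\lambda_\theta^2(t_0)-2\phi_v\lambda_\theta(t_0)\sin\beta(t_0)+\phi_v^2\sin^2\beta(t)} .
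\]
\end{lemma}

When $c\ne0$, let $\ell$ be the line $c_1y-c_2x+c_3=0$, and put
\[
d=\lambda_\theta/|c|,\qquad \alpha=\theta-\arg(vc).
\]
Thus $d$ is the signed distance from the robot to $\ell$, and $\alpha$ is the angle from $\ell$, oriented by $vc$, to the heading. The opposite orientation of $\ell$ would add $\pi$ to $\alpha$. The triangle has three possible shapes.

\medskip
\emph{(a) Collapsed: $c_4=0$.} Then $\lambda_\theta=-\lambda_\beta\equiv0$, and \eqref{eq:triangle} reads $vc\,e^{-i\theta}=H$. Hence $|c|=H$, $\alpha\equiv0$, and $d\equiv0$.

\medskip
\emph{(b) Isosceles: $c_4\ne0$ and $|c|=H$.} Now $\lambda_\theta$ never vanishes, so \eqref{eq:cos} gives $\lambda_\theta=2\phi_v\sin\beta$, that is, $d=2v\sin\beta$. Substituting in \eqref{eq:triangle},
\[
vc\,e^{-i\theta}=H\,(1-2i\sin\beta\;e^{-i\beta})=He^{-2i\beta},
\]
so $\alpha=2\beta$. By \eqref{eq:system}, the equation $\dot\alpha=2\dot\beta$ says $\omega=2(\omega-v\sin\beta)$. Hence $\omega=2v\sin\beta$, and $|\omega|\le1$ gives $|\sin\beta|\le\frac12$.

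\medskip
\emph{(c) Unequal sides: $|c|\ne H$.} The triangle inequality gives $|\lambda_\theta|\ge\bigl||c|-H\bigr|>0$.

\medskip
Finally, suppose that $c_4\ne0$ and that the primitive contains a straight segment, that is, a subinterval on which $\omega=0$. There $\theta$ is constant, so by \eqref{eq:triangle} the nonzero number $\lambda_\beta e^{-i\beta}$ is constant. Taking modulus and argument, $\lambda_\beta$ and $\beta$ are both constant. But $\dot\lambda_\beta=0$ forces $\cos\beta=0$, while $\dot\beta=0$ forces $\sin\beta=0$. This contradiction completes the proof of the main theorem.

\begin{theorem}\label{thm:main}
Every $\phi_\omega$-singular primitive has constant $v=\pm1$ and is of exactly one of the following types.
\begin{enumerate}
\item[(a)] $c_4=0$. Then $|c|=H$, and the whole primitive is a straight motion along $\ell$, with
\[
\alpha\equiv0,\qquad \omega\equiv0,\qquad \lambda_\theta\equiv\lambda_\beta\equiv0 .
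\]
\item[(b)] $c_4\ne0$ and $|c|=H$. Then, throughout the primitive,
\[
\alpha=2\beta,\qquad \omega=d=2v\sin\beta\ne0,\qquad
\beta\in\Bigl[-\frac\pi6,\frac\pi6\Bigr]\cup\Bigl[\frac{5\pi}6,\frac{7\pi}6\Bigr].
\]
\item[(c)] $|c|\ne H$. Then $|\lambda_\theta|\ge\bigl||c|-H\bigr|$ throughout, so if $c\ne0$ the distance to $\ell$ is bounded below by a positive constant.
\end{enumerate}
Only primitives of type (a) contain a straight segment.
\end{theorem}

\begin{definition}
A primitive of type (b) is a \emph{merging curve}.
\end{definition}

Theorem~\ref{thm:main} contains \cite[Lemma 5.2]{Chi13} and determines the signs left open there. The condition $|c|=H$ is the one obtained from tangency in \cite[(5.43)]{Chi13}. By (c), it holds for every primitive that comes arbitrarily close to $\ell$, with no assumption of tangency.

\paragraph{Complements.}
The singular control law, which we did not need, follows from $\eta\equiv0$ and \eqref{eq:etadot}:
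\[
\omega=\lambda_\theta/H=(c_1y-c_2x+c_3)/H .
\]
So the curvature of a $\phi_\omega$-singular primitive is an affine function of position, which is the classical description of planar elasticae. The law also shows that $\omega=d\ne0$ forces $|c|=H$. Our merging curves are therefore exactly the curved $\phi_\omega$-singular primitives that satisfy \eqref{eq:intro}.

A straight motion ($v=\pm1$, $\omega=0$) inside any extremal has $\phi_\omega\equiv0$ by \eqref{eq:max}, and $H>0$ by Lemma~\ref{lem:v}. Theorem~\ref{thm:main} then gives $c_4=0$. As $c_4$ is a constant of the whole extremal, no extremal contains both a straight motion and a merging curve. The junctions drawn in Figures 3 and 4 of \cite{Chi13} thus do not occur in finite time.

Merging curves nevertheless exist. Take $v=\pm1$ and a nonconstant solution $\tan(\beta/2)=ke^{vt}$, $k\neq0$, of $\dot\beta=v\sin\beta$. Then $0<|\sin\beta|\le\frac12$ on two half-lines of time. On either of them put
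\begin{equation}\label{eq:explicit}
x=vt+2\cos\beta,\qquad y=2\sin\beta,\qquad \theta=2\beta,\qquad \omega=2v\sin\beta .
\end{equation}
With $\lambda=(v,0,\omega,-\omega)$, substitution verifies \eqref{eq:system} and \eqref{eq:adjoint} and gives $\phi_v=v$, $\phi_\omega=0$. This is a merging curve asymptotic to the $x$-axis. Conversely, make the oriented line $\ell$ of a given merging curve the $x$-axis. Theorem~\ref{thm:main}(b) gives $\theta=2\beta$, $y=2\sin\beta$, and $\dot\beta=v\sin\beta$, so the curve is an arc of \eqref{eq:explicit} up to a translation along $\ell$.

The flip of \cite[Lemma 3.2]{ABLMS} shows that these arcs are optimal. Along any trajectory of \eqref{eq:system}, the point $p=x+iy-2e^{i(\theta-\beta)}$ satisfies
\[
\dot p=ve^{i\theta}(1-2i\sin\beta\;e^{-i\beta})=ve^{i(\theta-2\beta)},
\]
so $|\dot p|\le1$. Along \eqref{eq:explicit} we have $p=vt$, so no trajectory with the same endpoints is faster. An equally fast one has the same $p(t)$. Its angle $\theta-2\beta$ is then a multiple of $\pi$ at all times, and so stays at its initial value $0$. It therefore has the same $v$ and the same feedback $\omega=2v\sin\beta$, and it coincides with \eqref{eq:explicit}. We have proved the following.

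\begin{proposition}\label{prop:exist}
Up to rigid motions, the merging curves are the arcs of \eqref{eq:explicit}. Each compact arc is the unique time-optimal trajectory between its end configurations.
\end{proposition}

\section{Conclusion and Future Work}
The first integral, the straight motions, and the merging curves of \cite{Chi13} all follow from the triangle \eqref{eq:triangle}. Both lemmas of that paper hold, but two of the statements accompanying them need correction. A merging curve does not join a straight segment in finite time. Also, by Proposition~\ref{prop:exist}, there are arbitrarily distant pairs of configurations whose optimal trajectory contains no straight segment. Like \cite{Chi13}, we describe primitives only. We do not bound the number of switches or decide which concatenations are optimal, and a full synthesis would require both.

\end{document}
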